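# The Gauss–Newton Direction for Semidefinite Optimization: Polynomial Small-update Methods, and Quadratic Convergence under Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract** The linearized centering equation of semidefinite optimization is overdetermined. Interior-point methods normally symmetrize it, whereas the Gauss–Newton direction solves it by ordinary least squares. We prove that small-update methods with this direction, started at a strictly feasible point close to the $\mu^0$-center, need $O(\sqrt n\log\frac{n\mu^0}{\varepsilon})$ iterations. To our knowledge, this is the first polynomial bound for this direction. It holds for every fixed kernel function and for inexact least-squares solutions. With the classical kernel, an identity starting point and normalized data, it also holds when the feasibility equations are part of the least-squares problem.

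If a strictly complementary solution exists, a predictor-corrector version with the classical kernel and exact solutions keeps the bound and reduces the duality gap Q-quadratically. Nondegeneracy and uniqueness are not needed.

Finally, an explicit problem with $\mu^0=1$ shows that, for $\log\frac n\varepsilon\le\sqrt n$, no choice of kernel function, step size or Monteiro–Zhang symmetrization improves the order of the bound.

**Keywords** semidefinite optimization; Gauss–Newton direction; kernel function; complexity bound; quadratic convergence

**2000 MR Subject Classification** 90C22; 90C51

## 1 Introduction

Primal-dual interior-point methods (IPMs) for linear optimization (LO) apply Newton's method to the centering conditions. In semidefinite optimization (SDO), the linearization of $XS=\mu E$ has more equations than unknowns. The usual remedy is a symmetrization from the Monteiro–Zhang (MZ) family, which contains the Nesterov–Todd (NT) and Alizadeh–Haeberly–Overton (AHO) schemes [16, 20].

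IPMs based on kernel functions [2, 19] are usually carried over to SDO with the NT scheme. Derbal and Kebbiche [5] did this for

$$\psi(t)=\frac{t^2-1-\log t}{2}+\frac{e^{t^{-q}-1}-1}{2q},\qquad q\ge1, \tag{1}$$

and obtained the small-update bound $O(q^{3/2}(\log\sqrt q)^{(q+1)/q}\sqrt n\log\frac n\varepsilon)$. They asked whether other symmetrizations also give polynomial algorithms. We study whether a symmetrization is needed at all.

Kruk, Muramatsu, Rendl, Vanderbei and Wolkowicz [10] proposed solving the overdetermined system by least squares. The resulting Gauss–Newton (GN) direction exists at every interior point and has been used to compute highly accurate solutions [7]. Its theory has remained incomplete. De Klerk, Peng, Roos and Terlaky [4] obtained a polynomial bound after replacing the Frobenius norm by a local norm, which changes the direction. Kruk and Wolkowicz [11] proved convergence for the original norm, assuming strict complementarity (SC), a unique solution and an estimate of the smallest singular value of the Jacobian. We know of no polynomial bound for the GN direction itself.

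A second question concerns the local rate. In LO, the predictor-corrector method of [14] combines the $O(\sqrt n\log\frac n\varepsilon)$ bound with quadratic convergence, even on degenerate problems [22]. The corresponding SDO results in Table 1 assume nondegeneracy, have order below two, or give no polynomial bound. See [15] for recent work on superlinear methods.

**Table 1.** Related Results for SDO

| Direction | Result | Extra assumptions | Ref |
|---|---|---|---|
| MZ family | polynomial | none | [16] |
| MZ, well-conditioned scalings | polynomial, quadratic | SC, nondegeneracy | [8] |
| NT, $r$ correctors | order $2/(1+2^{-r})$ | SC | [13] |
| AHO | quadratic | SC | [9, 12] |
| GN in a local norm | polynomial | none | [4] |
| GN | convergent | SC, uniqueness, singular value estimate | [11] |
| GN | polynomial | none | Theorem 3.4 |
| GN on all optimality conditions | polynomial | normalized data | Theorem 3.5 |
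| GN | polynomial, Q-quadratic | SC | Theorem 3.10 |

In this paper we answer both questions for small-update methods started at a strictly feasible point near the central path. For the kernel (1) and the start $X=S=E$, our bound is $O(q\sqrt n\log\frac n\varepsilon)$.

The difficulty is that, in scaled variables, the least-squares problem has the unbounded weights $\lambda_i(X)/\lambda_j(X)$. However, once the eigenvalues are ordered, every weight below the diagonal is at most one. There are exactly as many unknowns as entries on and above the diagonal. We show that all these entries can be made to vanish, so the large weights cost nothing.

Section 2 defines the directions and the algorithm. Section 3 proves the iteration bounds and the local rate. Section 4 gives a test problem on which the order of the bound is attained, and Section 5 concludes.

We write $S^n$ for the symmetric $n\times n$ matrices, $E$ for the identity, and $A\cdot B=\operatorname{tr}(A^TB)$. The Frobenius norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and $\|(A,B)\|^2=\|A\|^2+\|B\|^2$. The symmetric and skew-symmetric parts of $M$ are $\operatorname{sym}M$ and $\operatorname{skw}M$. A real function acts on a symmetric matrix through its eigenvalues.

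## 2 The SDO Problem and the Gauss–Newton Direction

Let $A_1,\dots,A_m\in S^n$ be linearly independent, $C\in S^n$ and $b\in\mathbb R^m$. We consider

$$\text{(SDO)}\qquad \min\{C\cdot X:\ A_i\cdot X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$\text{(SDD)}\qquad \max\Big\{b^Ty:\ \sum_i y_iA_i+S=C,\ S\succeq0\Big\}.$$

Put $\mathcal L=\{Y\in S^n: A_i\cdot Y=0\text{ for all }i\}$, so that $\mathcal L^\perp$ is spanned by the $A_i$. A feasible $S$ determines $y$, which we usually omit.

We assume that a strictly feasible pair exists. Then for every $\mu>0$ there is a unique strictly feasible pair with $X(\mu)S(\mu)=\mu E$, called the $\mu$-center. As in [5], one may take $X=S=E$ to be feasible, since a self-dual embedding provides such a start [3].

### 2.1 Search Directions

For $X,S\succ0$ and $\mu>0$, let $Z=X^{1/2}SX^{1/2}/\mu$. For a real function $f$ we set $f(XS/\mu)=X^{1/2}f(Z)X^{-1/2}$. The unsymmetrized Newton system is

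$$N:=X\Delta S+\Delta X\,S-\mu f(XS/\mu)=0,\qquad \Delta X\in\mathcal L,\quad\Delta S\in\mathcal L^\perp. \tag{2}$$

The classical choice is $f(z)=1-z$. An MZ direction replaces $N=0$ by $\operatorname{sym}(PNP^{-1})=0$ for some nonsingular $P$. With the NT choice of $P$ and $f(z)=-\sqrt z\,\psi'(\sqrt z)$, one obtains the kernel direction of [5].

The *GN direction* is the solution of

$$\min\{\|N\|:\ \Delta X\in\mathcal L,\ \Delta S\in\mathcal L^\perp\}. \tag{3}$$

It is unique. Indeed, if $X\Delta S+\Delta XS=0$, then $0=\Delta X\cdot\Delta S=-\|X^{1/2}\Delta S\,S^{-1/2}\|^2$, so both matrices vanish.

For the analysis we use the scaled quantities

$$U=X^{-1/2}\Delta X\,X^{-1/2},\qquad W=X^{1/2}\Delta S\,X^{1/2}/\mu,\qquad R=f(Z).$$

The constraints become $U\in\mathcal K$ and $W\in\mathcal K^\perp$, where $\mathcal K=X^{-1/2}\mathcal LX^{-1/2}$. The residual becomes

$$N=\mu X^{1/2}MX^{-1/2},\qquad M:=UZ+W-R. \tag{4}$$

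### 2.2 Proximity and Kernel Functions

Fix $\eta\ge0$, and let $\Pi(z)$ be the point of $[1-\eta,1+\eta]$ nearest to $z$. Our proximity measure is

$$\delta(X,S;\mu)=\|Z-\Pi(Z)\|.$$

For $\eta=0$ it is the usual measure, and $\delta^2=\operatorname{tr}\big((XS/\mu-E)^2\big)$. A positive $\eta$ gives a wide neighborhood in the spirit of Ai and Zhang [1].

**Definition 2.1.** *The triple $(f,\eta,\beta)$ is admissible if $\beta>0$, $\eta+\beta\le\frac1{20}$, and*

$$|z+f(z)-\Pi(z)|\le\tfrac18|z-\Pi(z)|\qquad\text{whenever }|z-\Pi(z)|\le\beta .$$

The triples $(1-z,\,0,\,\frac1{20})$ and $(\Pi(z)-z,\,\frac1{40},\,\frac1{40})$ are clearly admissible.

By a kernel function we mean a twice differentiable function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$. We absorb the fixed step size $2/\psi''(1)$ into its right-hand side:

$$f_\psi(z)=-\frac{2}{\psi''(1)}\sqrt z\,\psi'(\sqrt z).$$

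**Lemma 2.2.** *For every kernel function, $(f_\psi,0,\beta)$ is admissible for some $\beta$ depending only on $\psi$. For the kernel (1) one can take $\beta=1/(25q)$.*

*Proof.* The first claim follows from $f_\psi(1)=0$ and $f_\psi'(1)=-1$.

For (1) we have $\psi''(1)=q+2$ and $\sqrt z\,\psi'(\sqrt z)=z-\frac12-\frac12ue^{u-1}$, where $u=z^{-q/2}$. Hence

$$1+f_\psi'(z)=\frac{q}{q+2}\big(1-k(z)\big),\qquad k(z)=\frac uz\cdot\frac{1+u}{2}\cdot e^{u-1}.$$

If $|z-1|\le1/(25q)$, then $|\log z|\le1/(24q)$, $|\log u|\le\frac1{48}$ and $|u-1|\le\frac1{47}$. Therefore

$$|\log k(z)|\le\tfrac1{24}+\tfrac2{48}+\tfrac1{47}<\log\tfrac98 .$$

Thus $|1+f'_\psi|\le\frac18$ on this interval, and integration from $1$ to $z$ finishes the proof. □

### 2.3 The Algorithm

**Gauss–Newton Algorithm**

```
Input:
  an admissible triple (f, η, β), and θ = β/(5√n);
  a strictly feasible pair (X, S) and μ = μ⁰ with δ(X,S;μ) ≤ β/2;
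  an accuracy parameter ε with 0 < ε < nμ⁰;
begin
  while nμ ≥ ε do
  begin
    predictor (optional): replace (X,S,μ) by any (X',S',μ') with
        (X',S') strictly feasible, 0 < μ' ≤ μ, δ(X',S';μ') ≤ 3β/4;
    update:    μ := (1 − θ)μ;
    corrector: solve (3);  X := X + ΔX;  S := S + ΔS;
  end
end
```

A specific predictor is given in Section 3.4.

## 3 Iteration Bounds and Local Convergence

### 3.1 Three Lemmas

In the first two lemmas, $\mathcal K$ is any subspace of $S^n$, the matrices $Z$ and $R$ are symmetric, $\gamma:=\|Z-E\|_2\le\frac15$, and $M=UZ+W-R$. The first lemma compares symmetric and skew parts through a trace, a device from Monteiro's analysis of the MZ family [16].

**Lemma 3.1.** *Let $(U,W)\in S^n\times S^n$ lie within distance $d$ of $\mathcal K\times\mathcal K^\perp$, and let $\operatorname{tr}(M^2)\le\rho^2$ with $\rho\ge0$. Then*

$$\|\operatorname{sym}M\|\le\rho+\gamma\|U\|,\qquad \|(U,W)\|\le\frac{\|R\|+\rho+2d}{1-\sqrt2\,\gamma}.$$

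*The condition on $\rho$ holds if $\|GMG^{-1}\|\le\rho$ for some nonsingular $G$.*

*Proof.* Put $B=U(Z-E)$. Then $\|B\|\le\gamma\|U\|$ and $M=U+W-R+B$, so $\operatorname{skw}M=\operatorname{skw}B$. The identity $\operatorname{tr}(M^2)=\|\operatorname{sym}M\|^2-\|\operatorname{skw}M\|^2$ gives

$$\|\operatorname{sym}M\|\le\rho+\|\operatorname{skw}B\|,$$

which implies the first estimate. Since $U+W=R+\operatorname{sym}M-\operatorname{sym}B$, we also have

$$\|U+W\|\le\|R\|+\rho+\|\operatorname{skw}B\|+\|\operatorname{sym}B\|\le\|R\|+\rho+\sqrt2\,\gamma\|U\|.$$

Let $(U',W')$ be the orthogonal projection of $(U,W)$ onto $\mathcal K\times\mathcal K^\perp$. Then $U'\perp W'$ and $U-U'\perp W-W'$. Hence

$$\|(U,W)\|\le\|U'+W'\|+d\le\|U+W\|+2d,$$

and the second estimate follows. Finally, $\operatorname{tr}(M^2)=\operatorname{tr}\big((GMG^{-1})^2\big)\le\|GMG^{-1}\|^2$. □

The next lemma is the main step. Its bound does not depend on $G$.

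**Lemma 3.2.** *Let $G$ be nonsingular, and let $U_0,W_0\in S^n$ satisfy $\|(U_0,W_0)\|\le d$. There exist $U\in U_0+\mathcal K$ and $W\in W_0+\mathcal K^\perp$ such that*

$$\|GMG^{-1}\|\le2\gamma\,(\|R\|+2d).$$

*Proof.* After an orthogonal change of basis, $G^TG=\operatorname{diag}(g_1^2,\dots,g_n^2)$ with $g_1\ge\dots\ge g_n>0$. Then

$$\|GMG^{-1}\|^2=\sum_{i,j}(g_i/g_j)^2M_{ij}^2. \tag{5}$$

We impose the linear equations $M_{ij}=0$ for all $i\le j$. There are $n(n+1)/2$ of them, and this is also the dimension of $(U_0+\mathcal K)\times(W_0+\mathcal K^\perp)$.

For any solution, $M$ is strictly lower triangular. Thus $\operatorname{tr}(M^2)=0$, and Lemma 3.1 applies with $\rho=0$. Taking $R=0$ and $d=0$ shows that the homogeneous system has only the zero solution. The square system is therefore solvable.

For its solution, only terms with $i>j$ occur in (5), and their weights are at most one. Consequently,

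$$\|GMG^{-1}\|\le\|M\|=\sqrt2\,\|\operatorname{sym}M\|\le\frac{\sqrt2\,\gamma}{1-\sqrt2\,\gamma}(\|R\|+2d).$$

The last fraction is at most $2\gamma$ because $\gamma\le\frac15$. □

We now return to the scaled quantities of Section 2.1, with $\gamma=\|Z-E\|_2$.

**Lemma 3.3.** *Let $X,S\succ0$, and let $\Delta X,\Delta S\in S^n$ satisfy $\|(U,W)\|<1-\gamma$. Then $X_+=X+\Delta X$ and $S_+=S+\Delta S$ are positive definite, and*

$$\delta(X_+,S_+;\mu)\le\|Z+R-\Pi(Z)\|+\|\operatorname{sym}M\|+\tfrac12\|(U,W)\|^2.$$

*Proof.* The matrices $X_+$ and $S_+$ are congruent to $E+U$ and $Z+W$, which are positive definite. Moreover, $X_+S_+/\mu$ is similar to

$$(E+U)(Z+W)=\Pi(Z)+H,\qquad H=Z+R-\Pi(Z)+M+UW.$$

This matrix has real eigenvalues. Hence there is an orthogonal $Q$ for which $Q^T(\Pi(Z)+H)Q$ is triangular, with these eigenvalues on its diagonal. The diagonal entries of $Q^T\Pi(Z)Q$ lie in $[1-\eta,1+\eta]$. The diagonal of $Q^THQ$ has Euclidean norm at most $\|\operatorname{sym}H\|$. Therefore $\delta(X_+,S_+;\mu)\le\|\operatorname{sym}H\|$, and it remains to use $\|UW\|\le\frac12\|(U,W)\|^2$. □

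### 3.2 The Iteration Bound

**Theorem 3.4.** *For every input as specified in Section 2.3, the algorithm keeps its iterates strictly feasible and satisfies $\delta\le\beta/2$ after each corrector. It stops with $X\cdot S<1.05\,\varepsilon$ after at most*

$$\Big\lceil\frac{5\sqrt n}{\beta}\log\frac{n\mu^0}{\varepsilon}\Big\rceil$$

*iterations. The same holds if each corrector uses any $(\Delta X,\Delta S)\in\mathcal L\times\mathcal L^\perp$ with*

$$\|PNP^{-1}\|\le\beta\mu/8 \tag{6}$$

*for some nonsingular $P$, which may vary between iterations. For every $P$, the minimizer of $\|PNP^{-1}\|$ satisfies (6).*

*Proof.* Suppose that an iteration starts with $\delta\le\beta/2$. Just before the update we have $\delta\le3\beta/4$, and hence $\|Z\|\le1.05\sqrt n$. Also $\theta\le0.01$. The measure $\delta$ is a 1-Lipschitz function of the vector of eigenvalues of $Z$. So after the update

$$\delta\le\frac{3\beta}4+\frac{\theta}{1-\theta}\,1.05\sqrt n\le\beta .$$

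At this point admissibility gives

$$\gamma\le\eta+\beta\le\tfrac1{20},\qquad\|Z+R-\Pi(Z)\|\le\tfrac18\beta,\qquad\|R\|\le\tfrac98\beta .$$

Apply Lemma 3.2 with $G=PX^{1/2}$ and $d=0$. By (4), the minimum of $\|PNP^{-1}\|$ is at most $\frac9{80}\beta\mu$. Thus the minimizer satisfies (6). The case $P=E$ is the GN direction.

For any direction satisfying (6), Lemma 3.1 with $\rho=\beta/8$ gives $\|(U,W)\|\le1.35\beta$. By Lemma 3.3, the full step is strictly feasible and

$$\delta(X_+,S_+;\mu)\le\frac\beta8+\Big(\frac\beta8+\frac{1.35\beta}{20}\Big)+\frac{(1.35\beta)^2}{2}\le\frac\beta2 .$$

This completes the induction. After $k\ge1$ iterations we have $\mu<\mu^0e^{-k\theta}$ and $X\cdot S=\mu\operatorname{tr}Z\le1.05\,n\mu$. The stated bounds follow. □

The factor $5/\beta$ equals $100$ for the classical direction and $200$ for the wide neighborhood of Section 2.2. For the kernel (1) it equals $125q$. With $P=E$, condition (6) is a stopping test for an iterative least-squares solver.

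### 3.3 Least Squares on All Optimality Conditions

The method analyzed in [11] does not enforce the linear equations. It uses

$$F_\mu(X,y,S)=\Big((A_i\cdot X-b_i)_{i},\ \ \sum_iy_iA_i+S-C,\ \ XS-\mu E\Big)$$

and minimizes the Euclidean norm of the linearization of $F_\mu$ over all $(\Delta X,\Delta y,\Delta S)\in S^n\times\mathbb R^m\times S^n$. Its iterates are in general infeasible. We denote by $\iota$ the norm of the first two components of $F_\mu$.

Suppose that $X=S=E$ is feasible. We normalize the data by making the $A_i$ orthonormal through row operations on the constraints, and then multiplying $b$ and $C$ by $\zeta=1/(4n)$. This gives an equivalent problem in which $X=S=\zeta E$ is feasible. In this subsection $\eta=0$ and $R=E-Z$.

**Theorem 3.5.** *Start the normalized problem at the feasible point $X=S=\zeta E$, with $\mu=\zeta^2$. In each iteration, multiply $\mu$ by $1-1/(100\sqrt n)$ and take a full Gauss–Newton step for $F_\mu$. Then every iterate satisfies*

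$$X,S\succ0,\qquad\delta(X,S;\mu)+2\iota/\mu\le\tfrac1{40}.$$

*In particular, for $0<\varepsilon<n$, after $\lceil100\sqrt n\log\frac n\varepsilon\rceil$ iterations the pair $(X/\zeta,S/\zeta)$ has inner product at most $1.05\,\varepsilon$, and its infeasibility $\iota/\zeta$ is at most $\varepsilon$.*

*Proof.* We use induction. After the update of $\mu$,

$$\delta+2\iota/\mu\le\big(\tfrac1{40}+\tfrac1{100}\big)/0.99\le\tfrac1{20}.$$

Since the $A_i$ are orthonormal, there are $\Gamma_X,\Gamma_S\in S^n$ with $\|(\Gamma_X,\Gamma_S)\|\le\iota\le\zeta/40$ such that $X-\Gamma_X-\zeta E\in\mathcal L$ and $S-\Gamma_S-\zeta E\in\mathcal L^\perp$. The orthogonality of these two matrices reads

$$X\cdot(\zeta E+\Gamma_S)+S\cdot(\zeta E+\Gamma_X)=X\cdot S+(\zeta E+\Gamma_X)\cdot(\zeta E+\Gamma_S).$$

The left side is at least $\frac{39}{40}\zeta\operatorname{tr}(X+S)$, and the right side is at most $2.2\,n\zeta^2$. Hence $\operatorname{tr}(X+S)\le\frac34$. It follows that $X\preceq E$ and $\mu X^{-1}\preceq S/0.95\preceq E$. Both scaling maps $\Delta X\mapsto U$ and $\Delta S\mapsto W$ therefore have norm at most $1/\mu$.

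Apply Lemma 3.2 with $G=X^{1/2}$ and $d=\iota/\mu$, taking for $(U_0,W_0)$ the scaled form of $(-\Gamma_X,-\Gamma_S)$. With a suitable $\Delta y$, we obtain a direction that restores the linear equations exactly and has $\|N\|\le\mu/200$. The Gauss–Newton step minimizes $\iota_+^2+\|N\|^2$, where $\iota_+$ is the new infeasibility. So it satisfies

$$\iota_+\le\mu/200,\qquad\|N\|\le\mu/200 .$$

Its scaled form lies within $(\iota+\iota_+)/\mu$ of $\mathcal K\times\mathcal K^\perp$. Lemma 3.1 gives

$$\|(U,W)\|\le\frac{0.05+0.005+0.01}{1-\sqrt2/20}\le0.07 .$$

By Lemma 3.3, the new matrices are positive definite and $\delta_+\le0.005+0.0035+0.0025=0.011$. Thus $\delta_++2\iota_+/\mu\le0.021<\frac1{40}$. The last claim follows because $n\mu\le\zeta^2\varepsilon$ after the stated number of iterations. □

### 3.4 Quadratic Convergence

We return to the algorithm of Section 2.3, with $f(z)=1-z$, $\eta=0$, $\beta=\frac1{20}$ and exact solutions of (3).

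The predictor uses the GN direction for the right-hand side $-XS$, whose residual is $N=X\Delta S+\Delta XS+XS$. Define

$$\phi=\|XS/\mu-E\|,\qquad\tau=\frac{\beta^2}{8(\phi+\beta)},\qquad\varrho=\|N\|+\|\Delta X\Delta S\|,\qquad\alpha=\frac{\tau\mu}{\tau\mu+\varrho}.$$

The predictor step is

$$(X',S',\mu')=\big(X+\alpha\Delta X,\ S+\alpha\Delta S,\ (1-\alpha)\mu\big). \tag{7}$$

An iteration then consists of two least-squares problems, a few matrix products and a few norms.

**Lemma 3.6.** *Let $(X,S)$ be strictly feasible with $\delta(X,S;\mu)\le\beta/2$. If $\alpha=1$, then $(X',S')$ is optimal. Otherwise (7) is a valid predictor, and $\|X'S'/\mu'-XS/\mu\|\le\tau$.*

*Proof.* For $0\le t\le\alpha$ with $t<1$, put $X_t=X+t\Delta X$ and $S_t=S+t\Delta S$. Then

$$\frac{X_tS_t}{(1-t)\mu}=\frac{XS}\mu+H_t,\qquad H_t=\frac{tN+t^2\Delta X\Delta S}{(1-t)\mu},\qquad\|H_t\|\le\tau .$$

As long as $X_t,S_t\succ0$, we have

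$$\delta(X_t,S_t;(1-t)\mu)^2=\operatorname{tr}\big((XS/\mu-E+H_t)^2\big)\le\frac{\beta^2}4+2\phi\tau+\tau^2\le\frac{\beta^2}2 .$$

The eigenvalues of $X_tS_t$ are then at least $(1-\beta)(1-t)\mu$. By continuity, neither matrix can become singular in this range of $t$. This proves the claim for $\alpha<1$. If $\alpha=1$, then $\varrho=0$, and letting $t\to1$ gives a feasible pair with $X'S'=0$. □

From now on we assume SC: some optimal pair satisfies $X+S\succ0$. Constants in $O(\cdot)$ may depend on the problem and the starting point. We use the following known result.

**Theorem 3.7** (Luo, Sturm and Zhang [13])**.** *Under strict feasibility and SC, the central path converges to an optimal pair with $X^*+S^*\succ0$, and $\|X(\mu)-X^*\|+\|S(\mu)-S^*\|=O(\mu)$ as $\mu\to0$.*

The algorithm is invariant under orthogonal changes of basis. So we may assume that $X^*=\operatorname{diag}(\Lambda_1,0)$ and $S^*=\operatorname{diag}(0,\Lambda_2)$ with $\Lambda_1,\Lambda_2\succ0$. Subscripts $11$, $12$ and $22$ refer to this partition. If one block is empty, the statements about off-diagonal blocks are void.

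Put $D=\operatorname{diag}(\Lambda_1^{1/2},\sqrt\mu\,\Lambda_2^{-1/2})$. For a primal matrix $Y$ and a dual matrix $T$, define

$$\hat Y=D^{-1}YD^{-1},\qquad\hat T=DTD/\mu,\qquad\xi(Y,T)=\|\hat Y_{12}\|+\|\hat T_{12}\|.$$

Then

$$YT=\mu D\hat Y\hat TD^{-1},\qquad(YT)_{12}=\sqrt\mu\,\Lambda_1^{1/2}(\hat Y\hat T)_{12}\Lambda_2^{1/2}. \tag{8}$$

**Lemma 3.8.** *Let $\mu$ be sufficiently small, and let $(X,S)$ be strictly feasible with $\delta(X,S;\mu)\le\frac1{20}$. Then:*

(a) *$\|\hat X-E\|_2\le\frac1{15}$ and $\|\hat S-E\|_2\le\frac1{15}$.*

(b) *If $Y\in\mathcal L$, $T\in\mathcal L^\perp$ and $\|\hat Y\|_2,\|\hat T\|_2\le3$, then*

$$\xi(Y,T)\le2\,\|\hat X_{11}\hat T_{12}+\hat Y_{12}\hat S_{22}\|+O(\sqrt\mu).$$

*Proof.* (a) By Theorem 3.7, the blocks $\hat X(\mu)_{11}$ and $\hat S(\mu)_{22}$ tend to identity matrices, and the off-diagonal blocks are $O(\sqrt\mu)$. Since $\hat X(\mu)\hat S(\mu)=E$, both $\hat X(\mu)$ and $\hat S(\mu)$ tend to $E$.

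Let $B=X(\mu)^{-1/2}XX(\mu)^{-1/2}$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We can write

$$X(\mu)^{1/2}SX(\mu)^{1/2}/\mu=B^{-1/2}(E+H)B^{-1/2},\qquad\|H\|=\delta .$$

The relation $(X-X(\mu))\cdot(S-S(\mu))=0$ becomes

$$a^2:=\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}=(E-B^{-1})\cdot H\le\frac{a\,\delta}{\sqrt{\lambda_n}},\qquad a\ge0 .$$

Thus $a\le\delta/\sqrt{\lambda_n}$. The term $i=n$ gives $\lambda_n\ge0.95$. Then $a\le0.052$, and the term $i=1$ gives $\lambda_1\le1.06$. So $0.95X(\mu)\preceq X\preceq1.06X(\mu)$. The same bounds hold for $S$ by symmetry, and (a) follows.

(b) We have $Y_{22}=O(\mu)$ and $T_{11}=O(\mu)$. Subtract from $Y$ the least-norm element of $\mathcal L$ with the same $22$ block. This element depends linearly on $Y_{22}$. We obtain $Y'\in\mathcal L$ with $Y'_{22}=0$ and $Y-Y'=O(\mu)$. In the same way we obtain $T'\in\mathcal L^\perp$ with $T'_{11}=0$ and $T-T'=O(\mu)$. Now

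$$0=Y'\cdot T'=2\mu\,\hat Y'_{12}\cdot\hat T'_{12}.$$

These orthogonal blocks differ from $\hat Y_{12}$ and $\hat T_{12}$ by $O(\sqrt\mu)$. Hence

$$\xi(Y,T)\le\sqrt2\,\|\hat Y_{12}+\hat T_{12}\|+O(\sqrt\mu).$$

By (a), the norm on the right is at most $\|\hat X_{11}\hat T_{12}+\hat Y_{12}\hat S_{22}\|+\frac1{15}\xi(Y,T)$. Rearranging gives (b). □

Put $\omega=\|(\hat X\hat S)_{12}\|$. Applying (b) to $Y=X-X^*$ and $T=S-S^*$ gives

$$\xi(X,S)\le2\omega+O(\sqrt\mu). \tag{9}$$

Closeness to the central path alone gives only $\|XS\|=O(\sqrt\mu)$. The next lemma improves this estimate, using that the GN residual is small in the unscaled norm.

**Lemma 3.9.** *Along an infinite run, the iterates at the beginning of each iteration satisfy $XS=O(\mu)$, $X_{12}=O(\mu)$ and $S_{12}=O(\mu)$.*

*Proof.* Consider a corrector from $(X,S)$ to $(X_+,S_+)$, with $\mu$ small. Write $Y=\Delta X$ and $T=\Delta S$. Lemma 3.8(a) applies to both pairs, so $\|\hat Y\|_2,\|\hat T\|_2\le\frac2{15}$. By Theorem 3.4, $N=O(\mu)$.

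By (8), the $12$ block of $XT+YS=\mu E-XS+N$ gives

$$\hat X_{11}\hat T_{12}+\hat Y_{12}\hat S_{22}=-(\hat X\hat S)_{12}-\hat X_{12}\hat T_{22}-\hat Y_{11}\hat S_{12}+O(\sqrt\mu).$$

Lemma 3.8(b) and (9) now yield

$$\xi(Y,T)\le2\big(\omega+\tfrac4{15}\omega\big)+O(\sqrt\mu)\le3\omega+O(\sqrt\mu).$$

Since $X_+S_+=\mu E+N+YT$, we obtain

$$\omega_+\le\|\hat Y_{11}\hat T_{12}+\hat Y_{12}\hat T_{22}\|+O(\sqrt\mu)\le\tfrac25\,\omega+O(\sqrt\mu). \tag{10}$$

We follow the quantity

$$h=\omega/\sqrt\mu=\|\Lambda_1^{-1/2}(XS/\mu)_{12}\Lambda_2^{-1/2}\|$$

through one iteration. By Lemma 3.6, the predictor increases $h$ by $O(1)$. The update multiplies it by at most $1/0.99$. By (10), the corrector multiplies it by at most $\frac25$ and adds $O(1)$. Hence $h_{k+1}\le\frac12h_k+O(1)$ for all large $k$, so $h_k$ is bounded.

Thus $\omega=O(\sqrt\mu)$. Equation (8) and Lemma 3.8(a) give $XS=O(\mu)$, and (9) gives $X_{12},S_{12}=O(\mu)$. □

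**Theorem 3.10.** *Run the algorithm with $f(z)=1-z$, $\eta=0$, $\beta=\frac1{20}$, exact GN directions and the predictor (7). It stops after at most $\lceil100\sqrt n\log\frac{n\mu^0}\varepsilon\rceil$ iterations. If SC holds and the stopping test is removed, then either an optimal pair is reached after finitely many iterations, or*

$$X^{k+1}\cdot S^{k+1}=O\big((X^k\cdot S^k)^2\big).$$

*Proof.* The iteration bound follows from Theorem 3.4 and Lemma 3.6.

Consider the beginning of an iteration with $\mu$ small. By Lemmas 3.8 and 3.9, the matrices $X$ and $S$ are bounded, and the blocks $X_{12},X_{22},S_{11},S_{12}$ are $O(\mu)$.

Let $-Y$ be the least-norm element of $\mathcal L$ with the same $12$ and $22$ blocks as $X-X^*$. Then $Y=O(\mu)$, and $X+Y$ vanishes outside its $11$ block. Similarly, there is $T\in\mathcal L^\perp$ with $T=O(\mu)$ such that $S+T$ vanishes outside its $22$ block. Hence $(X+Y)(S+T)=0$, that is,

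$$XT+YS+XS=-YT=O(\mu^2).$$

The predictor direction minimizes this residual, so $N=O(\mu^2)$. Subtraction gives

$$X(\Delta S-T)+(\Delta X-Y)S=O(\mu^2).$$

Apply Lemma 3.1 to the scaled form of $(\Delta X-Y,\Delta S-T)$, with $R=0$, $d=0$ and $\rho=O(\mu)$. It shows that this scaled form is $O(\mu)$. Since $X$ and $\mu X^{-1}\preceq2S$ are bounded, the unscaled pair is $O(\mu)$ too. Therefore $\Delta X,\Delta S=O(\mu)$ and $\varrho=O(\mu^2)$.

By Lemma 3.9, $\phi$ is bounded, so $\tau$ is bounded away from zero. It follows that $1-\alpha\le\varrho/(\tau\mu)=O(\mu)$, and hence $\mu_{k+1}=O(\mu_k^2)$. Finally, $X^k\cdot S^k$ lies between $0.95\,n\mu_k$ and $1.05\,n\mu_k$. □

## 4 A Worst-case Test Problem

We now show that the order of the iteration bound is attained. Earlier lower bounds for LO include the order $n^{1/3}$ for long-step methods [21], the redundant Klee–Minty cubes of [6], and the order $n^{1/2-\epsilon}$ for a predictor-corrector variant [17]. Our construction follows the idea of Nesterov's worst-case quadratic function [18]: each step can reach only one new group of coordinates.

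Let $n=2\ell\ge16$. Write $e_i$ for the unit vectors of $\mathbb R^n$ and $\mathbf 1$ for their sum. For $1\le j\le\ell$, put

$$a_j=\frac{e_{2j-1}+e_{2j}}{\sqrt2},\qquad v_j=\frac{e_{2j-1}-e_{2j}}{\sqrt2},\qquad\sigma_j=\frac1{\sqrt{\ell-j+1}},\qquad t_{j-1}=\sigma_j\sum_{i\ge j}a_i .$$

Then $\mathbf 1=\sqrt n\,t_0$. With $c_j=\sqrt{1-\sigma_j^2}$, we have $t_{j-1}=\sigma_ja_j+c_jt_j$ for $j<\ell$. Define

$$h_0=-t_0,\qquad h_j=c_ja_j-\sigma_jt_j\quad(1\le j<\ell).$$

The pair $(t_{j-1},h_j)$ is an orthogonal transform of $(a_j,t_j)$. Hence $h_0,\dots,h_{\ell-1},v_1,\dots,v_\ell$ form an orthonormal basis. For $k<\ell$, the vectors $h_0,\dots,h_k,v_1,\dots,v_k$ span the space $\mathcal F_k$ of vectors whose last $n-2k$ entries are equal.

Put $u_j=h_{j-1}+v_j$ and $w_j=h_{j-1}-v_j$. These $n$ vectors are pairwise orthogonal. The test problem has the data

$$m=\ell,\qquad A_j=\operatorname{diag}(w_j),\qquad b_j=\operatorname{tr}A_j,\qquad C=E. \tag{11}$$

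The pair $X=S=E$ is its $1$-center. We consider methods that start there and obey two rules.

**(R1)** After $k$ directions have been computed, the current matrices are positive definite. The matrix $X-E$ is a linear combination of the $k$ primal directions, and $S-E$ is a linear combination of the $k$ dual directions.

**(R2)** The next direction in $\mathcal L\times\mathcal L^\perp$ is obtained from $X\Delta S+\Delta XS=\operatorname{diag}(g)$ by exact least squares or by a uniquely solvable MZ symmetrization. Here $g_i$ is a function, the same for all $i$, of the $i$th diagonal entries of the earlier directions.

The coefficients and functions are arbitrary and may change with $k$. The proof below shows that all iterates are diagonal. So the rules allow every kernel function, every update of $\mu$, separate primal and dual step sizes, and correctors built from products of earlier directions.

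**Theorem 4.1.** *On problem (11), a method that starts at $(E,E)$ and obeys (R1) and (R2) satisfies, after $k<\ell$ directions,*

$$X\cdot S\ \ge\ n\prod_{j=1}^k\frac{1-\sigma_j}{1+\sigma_j}.$$

*It therefore needs at least $\min\{\frac n4,\ \frac15\sqrt n\log\frac n\varepsilon\}$ directions to reach $X\cdot S\le\varepsilon$.*

*Proof.* We first show by induction that the first $k$ directions are diagonal, with primal diagonals in $\operatorname{span}(u_1,\dots,u_k)$ and dual diagonals in $\operatorname{span}(w_1,\dots,w_k)$.

If this holds for $k$, then $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$, and $x,s,g\in\mathcal F_k$. With entrywise operations, the LO Newton system $x\Delta s+s\Delta x=g$ has a solution with $\Delta x$ in the span of all $u_j$ and $\Delta s$ in the span of all $w_j$. The corresponding diagonal matrices have zero residual, so they form the direction in (R2). Let $\kappa>0$ be the common value of the last $n-2k$ entries of $x/s$. Then

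$$\Delta x+\kappa\Delta s=g/s+(\kappa\mathbf 1-x/s)\Delta s\in\mathcal F_k\subset\operatorname{span}(u_j,w_j:\ j\le k+1).$$

Since the $u_j$ and $w_j$ are pairwise orthogonal, the claim follows for $k+1$.

Next we bound the duality gap. Set $r_{k+1}=0$, choose $p_{k+1}>0$, and define for $j=k,\dots,1$

$$p_j=\frac{p_{j+1}+\sigma_jr_{j+1}}{c_j},\qquad r_j=\frac{\sigma_jp_{j+1}+r_{j+1}}{c_j}.$$

These numbers are nonnegative, and

$$p_j\pm r_j=\frac{1\pm\sigma_j}{c_j}\,(p_{j+1}\pm r_{j+1}). \tag{12}$$

Scale them so that $p_1+r_1=\sqrt n$. The vectors

$$\bar x=\sum_{j\le k}p_j(a_j+v_j),\qquad\bar s=\sum_{j\le k}p_j(a_j-v_j)$$

are nonnegative. The recursion can be rewritten as $r_j=\sigma_jp_j+c_jr_{j+1}$ and $p_{j+1}=c_jp_j-\sigma_jr_{j+1}$. Downward induction gives $\bar x^Tt_{j-1}=r_j$ and $\bar x^Th_j=p_{j+1}$ for $1\le j\le k$. Also $(\bar x-\mathbf 1)^Th_0=\sqrt n-r_1=p_1$. The same identities hold for $\bar s$. Hence

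$$(\bar x-\mathbf 1)^Tw_j=0,\qquad(\bar s-\mathbf 1)^Tu_j=0\qquad(j\le k).$$

It follows that $(x-\mathbf 1)^T(\bar s-\mathbf 1)=0$. Since $x^T\bar s\ge0$, this gives $\mathbf 1^Tx\ge n-\sqrt n\,r_1$. In the same way, $\mathbf 1^Ts\ge n-\sqrt n\,r_1$. Using $(x-\mathbf 1)^T(s-\mathbf 1)=0$ and (12), we obtain

$$x^Ts=\mathbf 1^Tx+\mathbf 1^Ts-n\ \ge\ n\,\frac{p_1-r_1}{p_1+r_1}=n\prod_{j=1}^k\frac{1-\sigma_j}{1+\sigma_j}.$$

For $j\le k\le n/4$ we have $\sigma_j\le2/\sqrt n\le\frac12$. Moreover, $\log\frac{1+\sigma}{1-\sigma}\le\frac52\sigma$ on $[0,\frac12]$. Thus $X\cdot S\ge ne^{-5k/\sqrt n}$ for $k\le n/4$, which proves the last claim. □

The algorithm of Section 2.3 with exact directions obeys (R1) and (R2), both without a predictor and with the predictor (7). For a fixed admissible triple and $1\le\log\frac n\varepsilon\le\sqrt n$, it therefore takes $\Theta(\sqrt n\log\frac n\varepsilon)$ iterations on (11).

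## 5 Concluding Remarks

Small-update IPMs for SDO do not need a symmetrization. From a strictly feasible point near the central path, the ordinary least-squares solution of the Newton system gives an iteration bound of the same order as the NT direction, for every fixed kernel function. Under strict complementarity, the predictor-corrector version also converges Q-quadratically, even on degenerate problems.

Two questions remain open. First, Lemma 3.2 requires the eigenvalues of $XS/\mu$ to lie in a fixed interval around one. Our results therefore do not cover the large-update method of [5], with constant $\theta$, when its NT direction is replaced by the GN direction. Second, Theorem 3.5 uses a normalization of the data, and we do not know whether that variant has a data-independent bound without it.
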